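\documentclass[a4paper,12pt]{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\theoremstyle{remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\bconv}{bconv}
\DeclareMathOperator{\rint}{rint}
\newcommand{\sos}{{\textstyle\sum}\R[[x]]^2}
\renewcommand{\epsilon}{\varepsilon}

\title[Newton diagrams and sums of squares by rescaling]
{A note on Newton diagrams and sums of squares using rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof, by rescaling the variables, of Sekiguchi's
sufficient condition for a polynomial to be a sum of squares of power series.
\end{abstract}

\maketitle

\section{Introduction}

Let $\sos$ be the cone of finite sums of squares of real formal power
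series in $x=(x_1,\ldots,x_n)$. Membership in this cone is the local part
of the search for exact certificates in polynomial optimization; see
\cite{Mar}. It is tied to optimality conditions. For instance, a
polynomial whose lowest homogeneous part is a positive definite quadratic
form lies in $\sos$ \cite[Lemma 9.5.1]{Mar}.

For degenerate minima, Vasil'ev \cite{V} found optimality conditions in
terms of the Newton diagram, and Sekiguchi \cite[Theorem 4.12]{S} found a
counterpart for sums of squares. It says that $f\in\sos$ if the part of
$f$ on the diagram is interior to a cone of sums of squares and the other
exponents satisfy a dyadic convexity condition. The journal version assumed
interiority only face by face, which an example of Schulze shows to be
too weak. We always refer to the corrected version of \cite{S}.

In this note we reprove that result, stated below as Theorem
\ref{thm:main}. As in \cite{S}, each term $cx^\alpha$ off the diagram is
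absorbed by a small multiple $\epsilon p_\gamma$ of the sum of the even
monomials on a face $\gamma$. The main work in \cite[Lemmas 4.13, 4.14]{S}
is to do this for all $\epsilon$ and $c$. Squares are completed
repeatedly, two recursive sequences of constants are estimated, and a
large error is moved, case by case, to an exponent outside $\gamma$. Our
point is that the coefficients do not matter: a rescaling of the variables
turns $p_\gamma\pm x^\alpha$ into a positive multiple of
$\epsilon p_\gamma+cx^\alpha$. For $p_\gamma\pm x^\alpha$, two one-line
identities suffice, and nothing has to be estimated. We also need no
description of the relative interior and no passage of interiority to
faces \cite[Lemma 4.6, Theorem 3.2]{S}. The same argument gives the
homogeneous case \cite[Theorem 4.4]{S}, which has a separate proof in
\cite{S}.

The use of $p_\gamma$ and the expansion \eqref{eq:chain} are taken from
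\cite{S}. Binomial squares attached to midpoints of even lattice points go
back to Hurwitz \cite{H} and to the mediated sets of Reznick \cite{R}; see
also \cite{PR}. Rescaling is a familiar way to normalize the coefficients
of circuit polynomials; see \cite{IW}. No result of these papers is
assumed below. We know of no earlier proof of Theorem \ref{thm:main} other
than that of \cite{S}, although we have not been able to consult the full
text of Schulze's related thesis \cite{Sch}.

\section{Preliminaries}

We use the notation of \cite{S}. A point $\alpha\in\Z_+^n$ is
\textit{even} if it lies in $(2\Z)^n$ and \textit{odd} otherwise, and
$|\alpha|$ is the sum of its coordinates. For a nonzero polynomial
$f=\sum f_\alpha x^\alpha$, put $\supp f=\{\alpha\mid f_\alpha\neq0\}$ and
\[
 \Delta(f)=\supp f+\R_+^n,\qquad
 \Delta_E(f)=\bigl(\supp f\cap(2\Z)^n\bigr)+\R_+^n.
\]
The compact faces of the polyhedron $\conv\Delta(f)$ make up the
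\textit{Newton diagram} $\Gamma(f)$, and we call them the faces of
$\Gamma(f)$. Each is the intersection of $\conv\Delta(f)$ with a
supporting hyperplane.

For a bounded set $\gamma\subset\R_+^n$, put
\[
 f_\gamma=\sum_{\alpha\in\gamma\cap\Z^n}f_\alpha x^\alpha,\qquad
 p_\gamma=\sum_{\alpha\in\gamma\cap(2\Z)^n}x^\alpha.
\]
Let $\sum\R[x]^2_{\frac12\gamma}$ be the cone of sums of squares of
polynomials supported in $\frac12\gamma$. The interior of a cone in its
linear span is denoted by $\rint$.

We record three elementary facts.
\begin{enumerate}
\item[(a)] For $\omega\in\Z_+^n$, both $1\pm x^\omega$ are squares in
$\R[[x]]$.
\item[(b)] If $g\in\rint\bigl(\sum\R[x]^2_{\frac12\gamma}\bigr)$, then
$g-\epsilon p_\gamma$ is a sum of squares for all small $\epsilon\geq0$.
\item[(c)] Each $\alpha\in\supp f$ lies in $\conv\Delta(f_\gamma)$ for
some maximal face $\gamma$ of $\Gamma(f)$.
\end{enumerate}
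Fact (a) is trivial for $\omega=0$ and follows from the binomial series
otherwise. Fact (b) holds because $p_\gamma$ belongs to the cone.

Fact (c) is used tacitly in \cite{S}. To check it, take a face $F$ of
$\conv\Delta(f)$, possibly the whole polyhedron, of least dimension among
those containing a point $u\in\alpha-\R_+^n$. If $F$ were unbounded, it
would have a recession direction $r\in\R_+^n\setminus\{0\}$. The ray
$u-\R_+r$ leaves $\R_+^n$, so it would meet a proper face of $F$,
contrary to minimality. Hence $F$ lies in a maximal face $\gamma$ of
$\Gamma(f)$. The vertices of $\gamma$ belong to $\supp f$, so
$\alpha\in\gamma+\R_+^n=\conv\Delta(f_\gamma)$.

\section{Sufficient condition}

\subsection{Homogeneous case}
We introduce the method in the simplest setting.

\begin{thm}[{\cite[Theorem 4.4]{S}}]
\label{thm:hom}
Suppose that the lowest homogeneous part of $f\in\R[x]$ lies in the
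relative interior of the cone of sums of squares of forms of degree $m$.
Then $f\in\sos$.
\end{thm}

This theorem and the general one both rest on the next two lemmas. For a
bounded set $\gamma\subset\R_+^n$, define
\[
 D_\gamma=\left\{\alpha\in\Z_+^n\mid
 p_\gamma+x^\alpha\text{ and }p_\gamma-x^\alpha\text{ lie in }\sos\right\}.
\]

\begin{lemma}
\label{lemma:mid}
Let $a,b,\omega\in\Z_+^n$.
\begin{enumerate}
\item If $\beta\in\gamma$ is even, then $\beta+\omega\in D_\gamma$.
\item If $2a,2b\in D_\gamma$, then $a+b\in D_\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\begin{align*}
 p_\gamma\pm x^{\beta+\omega}
 &=(p_\gamma-x^\beta)+x^\beta(1\pm x^\omega),\\
 p_\gamma\pm x^{a+b}
 &=\tfrac12(p_\gamma-x^{2a})+\tfrac12(p_\gamma-x^{2b})
   +\tfrac12(x^a\pm x^b)^2.
\end{align*}
By (a) and the hypotheses, every summand on the right is in $\sos$.
\end{proof}

\begin{lemma}
\label{lemma:scale}
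Suppose that $\alpha\in D_\gamma$ and that some hyperplane contains
$\gamma$ but not $\alpha$. Then $\epsilon p_\gamma+cx^\alpha\in\sos$ for
all $\epsilon>0$ and all real $c\neq0$.
\end{lemma}

\begin{proof}
Let the hyperplane be $\{\xi\mid A\cdot\xi=v\}$. For real $t>0$, the
substitution $x_i\mapsto t^{A_i}x_i$ is an automorphism of $\R[[x]]$, so
it preserves $\sos$. It sends $p_\gamma\pm x^\alpha$ to
\[
 t^v\left(p_\gamma\pm t^{A\cdot\alpha-v}x^\alpha\right).
\]
Since $A\cdot\alpha\neq v$, we can choose $t$ and the sign so that
$\pm t^{A\cdot\alpha-v}=c/\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hom}]
Let $\gamma=\{\xi\in\R_+^n\mid \xi_1+\cdots+\xi_n=2m\}$. Each
$\alpha\in\supp f\setminus\gamma$ can be written as $a+b+\omega$ with
$a,b,\omega\in\Z_+^n$ and $|a|=|b|=m$. By Lemma \ref{lemma:mid},
$D_\gamma$ contains $2a$ and $2b+2\omega$, and hence $\alpha$. Lemma
\ref{lemma:scale} gives $\epsilon p_\gamma+f_\alpha x^\alpha\in\sos$ for
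all $\epsilon>0$. Summing over $\alpha$, we get
$\epsilon p_\gamma+(f-f_\gamma)\in\sos$ for all $\epsilon>0$. Now add
$f_\gamma-\epsilon p_\gamma$ and use (b).
\end{proof}

\subsection{General case}
A convex combination $\sum_s\lambda_s\alpha^s$ of finitely many points,
not necessarily distinct, has \textit{full digits} if for some $N\geq1$
\[
 \lambda_s=\sum_{k=1}^N\delta_{sk}2^{-k},\qquad\delta_{sk}\in\{0,1\},
\]
and in each place $k=1,\ldots,N$ at least one digit $\delta_{sk}$ is $1$.
For $\Delta_E\subset\R_+^n$, the \textit{bisectional convex hull}
$\bconv\Delta_E$ consists of the lattice points which are such
combinations of even points of $\Delta_E$.

\begin{thm}[{\cite[Theorem 4.12]{S}}]
\label{thm:main}
Let $f\in\R[x]$ vanish at $0$, and put $\Gamma=\Gamma(f)$. Assume the
following.
\begin{enumerate}
\item The vertices of $\Gamma$ are even.
\item The coefficients of $f$ at these vertices are positive.
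\item $f_\Gamma\in\rint\bigl(\sum\R[x]^2_{\frac12\Gamma}\bigr)$.
\item Whenever $\gamma$ is a maximal face of $\Gamma$ and
$\alpha\in(\supp f\cap\conv\Delta(f_\gamma))\setminus\gamma$ is odd or has
$f_\alpha<0$, we have $\alpha\in\bconv\Delta_E(f_\gamma)$.
\end{enumerate}
Then $f\in\sos$.
\end{thm}

\begin{proof}
First we show that $\bconv\Delta_E(f_\gamma)\subset D_\gamma$ for each
face $\gamma$. In a combination with full digits, pick one digit $1$ in
each of the $N$ places. These carry weight $1-2^{-N}$, so exactly one more
digit is $1$, and it is in place $N$. Thus each
$\alpha\in\bconv\Delta_E(f_\gamma)$ has the form
\begin{equation}
\label{eq:chain}
 \alpha=\sum_{k=1}^N2^{-k}\beta^k+2^{-N}\beta^{N+1}
\end{equation}
with even points $\beta^k\in\Delta_E(f_\gamma)$, which lie in $D_\gamma$
by Lemma \ref{lemma:mid}\,(1). Every lattice point of this form lies in
$D_\gamma$, by induction on $N\geq0$. Indeed, for $N=0$ it is $\beta^1$.
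For $N\geq1$ it is the midpoint of $\beta^1$ and $2\alpha-\beta^1$. The
latter is even and has the form \eqref{eq:chain} with $N-1$ in place of
$N$, so Lemma \ref{lemma:mid}\,(2) applies.

Now let $S=\supp f\setminus\Gamma$. We claim that
\begin{equation}
\label{eq:absorb}
 \epsilon p_\Gamma+f_\alpha x^\alpha\in\sos
 \qquad\text{for all }\alpha\in S,\ \epsilon>0.
\end{equation}
This is clear if $\alpha$ is even and $f_\alpha>0$. Otherwise (c) and
Condition (4) give a face $\gamma$ with
$\alpha\in\bconv\Delta_E(f_\gamma)\subset D_\gamma$. A supporting
hyperplane which cuts out $\gamma$ misses $\alpha$, since
$\alpha\in\conv\Delta(f)\setminus\gamma$. Hence
$\epsilon p_\gamma+f_\alpha x^\alpha\in\sos$ by Lemma \ref{lemma:scale}.
As $p_\Gamma-p_\gamma$ is a sum of squares of monomials,
\eqref{eq:absorb} follows.

Finally, for small $\epsilon>0$, every summand of
\[
 f=\bigl(f_\Gamma-|S|\,\epsilon p_\Gamma\bigr)
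   +\sum_{\alpha\in S}\bigl(\epsilon p_\Gamma+f_\alpha x^\alpha\bigr)
\]
lies in $\sos$, by Condition (3), (b) and \eqref{eq:absorb}.
\end{proof}

Conditions (1) and (2) were not used. They are kept so that the statement
agrees with that of \cite{S}.

\begin{example}
Take $f=x^{16}+y^{10}-x^{13}y^2$ from \cite[Example 4.15]{S}. The
induction passes through the exponents $(13,2)$, $(10,4)$, $(4,8)$,
$(8,6)$, $(0,12)$ and gives
\begin{align*}
 f={}&\tfrac12(x^8-x^5y^2)^2+\tfrac14(x^8-x^2y^4)^2
      +\tfrac18(y^5-x^4y^3)^2\\
     &+\tfrac1{16}(x^8-y^6)^2+\tfrac3{16}x^{16}
      +y^{10}\left(\tfrac78-\tfrac1{16}y^2\right).
\end{align*}
Substituting $(t^5x,t^8y)$ for $(x,y)$ and dividing by $t^{80}$, we obtain
a representation of $x^{16}+y^{10}-t\,x^{13}y^2$ for every $t>0$.
\end{example}

\begin{thebibliography}{9}

\bibitem{H}
A. Hurwitz, \"Uber den Vergleich des arithmetischen und des geometrischen
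Mittels, \textit{J. Reine Angew. Math.} \textbf{108} (1891), 266--268.

\bibitem{IW}
S. Iliman and T. de Wolff, Amoebas, nonnegative polynomials and sums of
squares supported on circuits, \textit{Res. Math. Sci.} \textbf{3} (2016),
Paper No. 9.

\bibitem{Mar}
M. Marshall, \textit{Positive Polynomials and Sums of Squares},
Math. Surveys Monogr. 146, Amer. Math. Soc., 2008.

\bibitem{PR}
V. Powers and B. Reznick, A note on mediated simplices, arXiv:1909.11008.

\bibitem{R}
B. Reznick, Forms derived from the arithmetic-geometric inequality,
\textit{Math. Ann.} \textbf{283} (1989), 431--464.

\bibitem{Sch}
C. Schulze, \textit{Cones of Locally Non-Negative Polynomials},
Dissertation, Universit\"at Konstanz, 2021.

\bibitem{S}
Y. Sekiguchi, Notes on optimality conditions using Newton diagrams and
sums of squares, \textit{Serdica Math. J.} \textbf{41} (2015), 431--456;
corrected version, arXiv:1507.01337.

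\bibitem{V}
V. A. Vasil'ev, Asymptotic exponential integrals, Newton's diagram, and
the classification of minimal points, \textit{Funct. Anal. Appl.}
\textbf{11} (1977), 163--172.

\end{thebibliography}

\end{document}
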